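\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Convergence of Fiedler's iteration and forward stable computation of roots of arbitrary polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiedler (1990) attached a complex symmetric companion matrix to a polynomial and a set of nodes, and asked whether some choice of nodes yields a stable, or even universal, root-finder. Using the computed eigenvalues as the next nodes works very well in practice, and is the idea behind eigensolve and the secular algorithm of MPSolve. Its convergence in floating-point arithmetic has been proved only under additional assumptions. We show that the plain iteration can stall, and that it converges under worst-case rounding errors after a small modification. With any backward stable eigensolver, separated roots are obtained with forward error at most twice the backward error level of the eigensolver, relative to the largest root, however ill-conditioned they are. The number of rounds is logarithmic in the condition number, which is unavoidable. With an additional non-iterative step, all roots of every complex polynomial of degree $n$, including multiple roots, are computed to any accuracy by an eigensolver that is accurate to only $O(\log n)$ bits.
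\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

The usual way to find all roots of a polynomial is to pass its companion matrix to an eigensolver. This can be done in a backward stable manner \cite{AMRVW18}. However, Wilkinson's polynomial $(x-1)(x-2)\cdots(x-n)$ shows that a backward stable answer may have few correct digits. When the coefficients are exact, one wants a small forward error, preferably without running the eigensolver in high precision.

Let $u$ be a monic complex polynomial of degree $n\ge2$ with roots $\lambda_1,\dots,\lambda_n$. For distinct \emph{nodes} $d_1,\dots,d_n$, set
\[
v(x)=\prod_{j=1}^n(x-d_j),\quad v_j(x)=\frac{v(x)}{x-d_j},\quad
w_j=\frac{u(d_j)}{v'(d_j)},\quad s_j=\min_{l\ne j}|d_j-d_l|.
\]
We call $w_j$ the \emph{weights} and $s_j$ the \emph{gaps}. Lagrange's formula gives
\begin{equation}\label{lagrange}
u=v+\sum_{j=1}^n w_jv_j .
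\end{equation}
Together with the determinant formula for a rank-one update, this proves the following theorem.

\begin{theorem}[Fiedler \cite{Fie90}]
Let $D=\mathrm{diag}(d_1,\dots,d_n)$, and let $z$ be a vector with $z_j^2=w_j$. Then the complex symmetric matrix $A=D-zz^T$ satisfies $\det(xI-A)=u(x)$.
\end{theorem}

Fiedler also gave an arrowhead version with $n-1$ nodes, and he raised the question whether a clever choice of nodes leads to stable or even universal algorithms. Jakov\v{c}evi\'c Stor and Slapni\v{c}ar \cite{JS15} used the arrowhead version to obtain a forward stable algorithm for real distinct roots, in which extended precision is confined to the non-iterative part. Their algorithm must be supplied with nodes that interlace the roots, for which they give heuristics. Its error bounds assume that several condition numbers do not exceed the reciprocal of the machine precision $\eps_M$.

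A natural way to obtain good nodes is to compute the eigenvalues of $A$ in working precision, take them as new nodes, and repeat. We call this \emph{Fiedler's iteration}. It was proposed by Malek and Vaillancourt \cite{MV95} and developed by Fortune \cite{For02} into the package eigensolve. With a secular equation solver in place of the eigensolver, it is the regeneration scheme of Bini and Robol \cite{BR14} in MPSolve. Under additional assumptions, Fortune showed that about $\log\chi/\log(\rho/\eps_M)$ rounds suffice, where $\chi$ is a condition number and $\rho$ is the relative separation of the roots. We know of no unconditional convergence proof for either version. The difficulty is that rounding errors decide where the next nodes fall, and nodes that fall close together can make the next matrix useless. The related Weierstrass and Ehrlich--Aberth iterations are not generally convergent even in exact arithmetic \cite{RSS23,GSS26}.

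In this paper we make two small changes to Fiedler's iteration. We multiply $zz^T$ by a complex factor close to $1$, and we repeat a round with another factor if the new nodes fail a simple test. Let $\eps$ be the backward error level of the solver. For worst-case rounding errors we prove the following.
\begin{enumerate}
\item With a componentwise stable secular solver, the iteration converges for every polynomial. Each round is worth $\log_2(1/\eps)-O(\log n)$ additional bits of precision (Theorem \ref{T:sec}).
\item With any normwise backward stable eigensolver, roots with separation $\rho$ are obtained with error at most $2\eps\max_i|\lambda_i|$. The number of rounds has the form found by Fortune, and nothing is assumed about the intermediate nodes (Theorem \ref{T:dense}).
\item With an additional non-iterative step, no separation is needed. An eigensolver with $\eps=n^{-O(1)}$ then yields all roots of every polynomial to any prescribed accuracy (Theorem \ref{T:univ}). This answers Fiedler's question.
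\end{enumerate}

These are results on convergence and working precision. We do not improve the bit complexity bounds of \cite{Pan02,IM23}, whose algorithms work at a precision that grows with the degree or the condition number. Our constants and powers of $n$ are far from optimized, and we report no experiments.

Several ingredients have earlier sources. Inverting a polynomial away from its critical values by means of univalent function theory goes back to Smale \cite{Sma81}; see also \cite{KS94}. Colbrook \cite[Lemma 2.1]{Col26a} applies Koebe's theorem to rank-one pencils, and our Lemma \ref{L:koebe} is a variant of the same argument. The separation of multiple roots in Section \ref{sec:mult} is modelled on Nuij's differential operators \cite{Nui68} and on pseudospectral shattering \cite{BGKS23}.

Section \ref{sec:alg} presents the algorithm and the two error models, and Section \ref{sec:acc} contains the analysis. The examples in Section \ref{sec:ex} show that the unmodified iteration can stall and that our count of rounds is essentially sharp.

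\section{The algorithm}\label{sec:alg}

Put $q=v-u$. By (\ref{lagrange}), the matrix
\[
A_t=D-(1+t)zz^T
\]
has the characteristic polynomial
\begin{equation}\label{pt}
p_t=v+(1+t)\sum_j w_jv_j=u-tq .
\end{equation}
Thus an exact solver applied to $A_t$ multiplies the residual $q$ by $-t$. We fix $0<\eta\le1/100$, somewhat larger than the rounding errors, and take $t$ from the set
\[
T=\{\eta\exp(2\pi\mathrm{i}\,l/(8n)):\ l=1,\dots,8n\}.
\]
The position of the new nodes is then governed by $t$, which we control.

We call the nodes \emph{$K$-regular} if they are distinct and $|w_j|\le Ks_j$ for all $j$. A superscript $+$ marks quantities that belong to the new nodes, and $v^{(m)}$ is the polynomial $v$ after $m$ rounds.

\begin{algorithm}
\caption{$d=\mathbf{poly\_fiedler}(u,d,\eta,k)$}\label{alg}
\% Performs $k$ rounds, starting from any $20n$-regular nodes $d$.

compute the weights $w$ of $d$

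\textbf{for} $m=1:k$

\quad \textbf{repeat}

\qquad choose $t\in T$ not yet tried in this round

\qquad $d^+=$ computed eigenvalues of $A_t$ \hfill \% working precision

\qquad evaluate $u(d_1^+),\dots,u(d_n^+)$ \hfill \% extended precision

\quad \textbf{until} the $d_j^+$ are distinct and $|w_j^+|\le 15n\,s_j^+$ for all $j$

\quad $d=d^+$, $w=w^+$

\textbf{end}
\end{algorithm}

We assume that there is no overflow or underflow, that $n\eps_M$ is small, and that $u(d_j)$ and $d_j-d_l$ are obtained with relative error $O(\eps_M)$. As in \cite{JS15}, this requires Horner's scheme in extended precision; exact evaluation always suffices. The weights then have relative error $O(n\eps_M)$. Hence the test accepts all $13n$-regular nodes, and all accepted nodes are $20n$-regular.

We consider two models of the solver. In both, the errors made in forming $A_t$ are included in $\eps$, and all errors may be chosen by an adversary.
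\begin{itemize}
\item[(D)] \emph{Dense eigensolver.} The $d_j^+$ are the eigenvalues of $A_t+E$, where $\|E\|\le\eps(\|D\|+\|z\|^2)$. All norms are Euclidean or spectral.
\item[(S)] \emph{Secular solver.} Every component of the set
\[
\mathcal N=\Big\{x:\ |p_t(x)|\le\eps\sum_j|w_jv_j(x)|\Big\}
\]
contains as many $d_j^+$ as zeros of $p_t$.
\end{itemize}
Model (D) is the standard guarantee of the QR algorithm when it converges, and here the nodes are ordinary floating-point numbers. A randomized solver that provably attains it with $O(\log(n/\eps))$ bits is given in \cite{Col26b}. In model (S), $\mathcal N$ consists of the zeros of all secular equations obtained by changing each weight by at most $\eps|w_j|$. This model follows the root-neighbourhood criterion of \cite{BR14}. Its new nodes are stored as old nodes plus corrections, so they become longer as they converge.

\begin{remark}\label{R:start}
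Starting nodes are easy to find. If $|u(x)|\le50nR^n$ for $|x|=R$, then the zeros of $x^n-R^n$ have $|w_j|\le50R$ and $s_j\ge4R/n$, so they are $13n$-regular. This holds for every large $R$, and for $R=1$ if all $|\lambda_i|\le1/n$.
\end{remark}

\section{Accuracy of the algorithm}\label{sec:acc}

The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. Inequalities between functions hold on all of $\mathbb C$ unless stated otherwise. We use two elementary facts repeatedly. First, if $d_j$ is a node nearest to $x$, then
\begin{equation}\label{near}
|x-d_l|\ge|d_j-d_l|/2\ge s_l/2\qquad(l\ne j).
\end{equation}
Second, let $f$ and $g$ be monic of degree $n$, with $|f-g|<|g|$ outside a set $L$. Then the zeros of $g+\vartheta(f-g)$ stay in $L$ for $0\le\vartheta\le1$, so each component of $L$ contains equally many zeros of $f$ and $g$. We call this the \emph{counting principle}.

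\subsection{Choosing $t$}

Koebe's theorem \cite[Chapter 2]{Dur83} states that the image of a univalent function $\phi$ on the disc $|\zeta-t|<\delta$ contains the open disc with centre $\phi(t)$ and radius $\delta|\phi'(t)|/4$.

\begin{lemma}\label{L:koebe}
Let $f$ be monic of degree $n$, and let $g\ne0$ have smaller degree. There is a set $B$ of at most $2n-2$ points such that, whenever $\mathrm{dist}(t,B)\ge\delta>0$, the polynomial $f_t=f-tg$ has the following properties.
\begin{itemize}
\item[(a)] A zero $y$ of $f_t$ with $g(y)\neq0$ is simple, and its distance from every other zero is at least $\delta|g(y)|/(4|f_t'(y)|)$.
\item[(b)] A common zero of $f$ and $g$ at which $f'$ and $g'$ do not both vanish is a simple zero of $f_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $l=\deg\gcd(f,g)$. The rational map $\Psi=f/g$ has degree $n-l\geq 1$ and fixes $\infty$. Let $B$ consist of its finite critical values, of which there are at most $2(n-l)-2$, and of its finite values at the common zeros of $f$ and $g$.

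In case (a), $\Psi(y)=t$ and $0\ne\Psi'(y)=f_t'(y)/g(y)$. The map $\Psi$ has a univalent inverse branch $\phi$ on $|\zeta-t|<\delta$ with $\phi(t)=y$. Its image contains no other solution of $\Psi=t$ and no common zero of $f$ and $g$, hence no other zero of $f_t$. Koebe's theorem gives the bound.

In case (b), let $y$ be the common zero. If $g'(y)=0$, then $f_t'(y)=f'(y)\ne0$. Otherwise $f'(y)/g'(y)=\Psi(y)\in B$ differs from $t$.
\end{proof}

The open discs of radius $\eta/(3n)$ about the points of $T$ are disjoint, because $2\sin(\pi/(8n))>2/(3n)$. So the requirement that $t$ be at least $\eta/(3n)$ away from a given point excludes at most one $t\in T$.

\begin{lemma}\label{L:good}
For any distinct nodes, and for all but at most $2n-2$ values $t\in T$, the zeros of $p_t$ are $12n$-regular.
\end{lemma}

\begin{proof}
If $q=0$, then $p_t=u=v$ and the claim is trivial. Otherwise apply Lemma \ref{L:koebe} with $f=u$, $g=q$ and $\delta=\eta/(3n)$. A common zero of $u$ and $q$ is a node, so $u'+q'=v'\neq0$ there. It is therefore a simple zero of $p_t$, with weight $0$. At any other zero $y$ we have $|u(y)|=\eta|q(y)|$, so its gap is at least $|u(y)/p_t'(y)|/(12n)$.
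\end{proof}

The next two lemmas collect the properties of regular nodes.

\begin{lemma}\label{L:major}
For $20n$-regular nodes, $\sum_j|w_jv_j|\le100n^2(|q|+|u|)$.
\end{lemma}

\begin{proof}
By (\ref{near}), each term other than that of a nearest node is at most $40n|v|$. Since $\sum_jw_jv_j=-q$, the remaining term is at most $|q|+40n^2|v|$. Finally, $|v|\le|q|+|u|$.
\end{proof}

\begin{lemma}\label{L:pert}
Let $y_1,\dots,y_n$ be $12n$-regular, with gaps $\hat s_i$. Put $p=\prod_i(x-y_i)$ and $\theta=1/(100n)$, and let $\Delta_i$ be the disc $|x-y_i|\le\theta\hat s_i$.
\begin{itemize}
\item[(a)] On $\Delta_i$ we have $|u(x)|\le\frac{49}4n\hat s_i\prod_{l\ne i}|x-y_l|$.
\item[(b)] Any nodes $d_i^+\in\Delta_i$, $i=1,\dots,n$, are $13n$-regular.
\item[(c)] If $f$ is monic of degree $n$ and $|f(y_i)|\le\frac12\theta\hat s_i|p'(y_i)|$ for all $i$, then each $\Delta_i$ contains exactly one zero of $f$.
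\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat w_i$ be the weights of the $y_i$. By (\ref{lagrange}),
\[
\frac{u(x)}{\prod_{l\ne i}(x-y_l)}=\hat w_i+(x-y_i)\Big(1+\sum_{l\ne i}\frac{\hat w_l}{x-y_l}\Big).
\]
By (\ref{near}), on $\Delta_i$ this has modulus at most $12n\hat s_i+25n^2\theta\hat s_i$, which proves (a).

For $l\neq i$ we have $|d_i^+-y_l|\le(1+\theta)|y_i-y_l|$ and $|d_i^+-d_l^+|\ge(1-2\theta)|y_i-y_l|$. So (a) gives $|w_i^+|/s_i^+\le\frac{49}4n(1+\theta)^n(1-2\theta)^{-n}\le13n$, which is (b).

Finally, $f/p-1=\sum_lf(y_l)/(p'(y_l)(x-y_l))$ has modulus at most $1/2+n\theta<1$ on the boundary of $\Delta_i$. Rouch\'e's theorem gives (c).
\end{proof}

\subsection{Accuracy with a secular solver}

\begin{theorem}\label{T:sec}
Assume model (S) and $10^6n^4\eps\le\eta\le1/100$. Let $u$ be arbitrary, possibly with multiple roots. In each round of Algorithm \ref{alg}, at least $6n$ of the $8n$ values of $t$ are accepted, whatever the rounding errors. After $k\ge1$ rounds, every component of
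\[
L_k=\{x:\ |u(x)|\le2(2\eta)^k|v^{(0)}(x)|\}
\]
contains as many nodes as roots of $u$. In particular, the nodes converge to the roots, with the correct multiplicities.
\end{theorem}

\begin{proof}
Put $\kappa=100n^2\eps/\eta\le10^{-4}n^{-2}$. By (\ref{pt}), $|q|\le(|u|+|p_t|)/\eta$. Lemma \ref{L:major} then gives $|p_t|\le\kappa(|p_t|+2|u|)$ on $\mathcal N$, so that
\begin{equation}\label{onN}
|p_t|\le4\kappa|u|\quad\text{on }\mathcal N.
\end{equation}
Let $t$ be as in Lemma \ref{L:good}, and apply Lemma \ref{L:pert} to the zeros of $p_t$. If the boundary of $\Delta_i$ met $\mathcal N$, then (\ref{onN}) and part (a) would give $\theta\le49n\kappa$, which is false. By (S), each $\Delta_i$ therefore contains exactly one new node. By part (b), $t$ is accepted.

Now consider any accepted $t$. We interpolate $p_t-v^+$ at the new nodes, and use (\ref{onN}) and Lemma \ref{L:major} for these nodes:
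\[
|p_t-v^+|\le4\kappa\sum_j|w_j^+v_j^+|\le\tfrac1{25}(|q^+|+|u|).
\]
Since $q^+=(v^+-p_t)-tq$, it follows that $|q^+|\le2\eta|q|+|u|/24$. By induction, $|v^{(k)}-u|\le(2\eta)^k|v^{(0)}|+|u|/2$, which is less than $|u|$ outside $L_k$. The counting principle applies. The compact sets $L_k$ decrease to the set of roots, which gives the last claim.
\end{proof}

\subsection{Accuracy with a dense eigensolver}

A normwise error does not respect small gaps. We must therefore prove that the nodes never come too close to each other, although the algorithm does not test for this.

Throughout this subsection we assume model (D) and the following hypothesis, in which $k\ge1$ is the number of rounds and $C_0$ is sufficiently large.
\begin{itemize}
\item[(H)] The roots and the starting nodes are scaled to lie in the closed unit disc. Any two roots, and any two starting nodes, are at least $\rho>0$ apart. Moreover,
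\[
C_0\,n^8(n^4+k)\,\frac{\eps}{\rho}\le\eta\le\frac1{100}.
\]
\end{itemize}
Put $r=\rho/(10n)$ and $\sigma=r/(10^6n)$, and define
\[
W(x)=\prod_i\max\{|x-\lambda_i|,r\},\quad
V(x)=\prod_j\max\{|x-d^{(0)}_j|,r\},\quad M_m=\eta^mV+W.
\]
At most one root lies within distance $r$ of a given point, so
\begin{equation}\label{uW}
|u(x)|=W(x)\min\big\{1,\ \min_i|x-\lambda_i|/r\big\}.
\end{equation}
The same relation links $v^{(0)}$, $V$ and the starting nodes. The functions $\log W$ and $\log V$ are Lipschitz with constant $1/r+2n/\rho=1.2/r$. Hence every nonnegative linear combination $M$ of $V$ and $W$ satisfies
\begin{equation}\label{slow}
M(x')\le4M(x)\qquad\text{for }|x'-x|\le r.
\end{equation}

For $m\geq1$, we say that a monic polynomial $f$ of degree $n$ has \emph{type $(m,\beta)$} if
\[
f=(1-\tau)u+\tau v^{(0)}+e,\qquad|\tau|=\eta^m,\qquad|e|\le\beta M_m .
\]
Type $(0,\beta)$ means $f=v^{(0)}$, with $\tau=1$ and $e=0$. We have $\eta M_m\le M_{m+1}$, so by (\ref{pt}),
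\begin{equation}\label{type}
\text{if $v$ has type $(m,\beta)$, then $p_t$ has type $(m+1,\beta)$.}
\end{equation}

\begin{lemma}\label{L:sep}
Let $f$ have type $(m,1/100)$, put $M=M_m$, and let $y$ be a zero of $f$. Then:
\begin{itemize}
\item[(a)] $|y|<4n$;
\item[(b)] $|f(x)/(x-y)|\le16M(x)/r$ for all $x$;
\item[(c)] $M(y)\le101W(y)$ or $M(y)\le2r|f'(y)|$;
\item[(d)] if the zeros of $f$ are $20n$-regular, then all their gaps are at least $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is clear for $m=0$. For $m\ge1$ and $|x|\ge4n$, we have $W=|u|$ and $V=|v^{(0)}|\le2|u|$, so $|f-u|<|u|$.

(b) Suppose that a polynomial $g$ vanishes at $y$ and satisfies $|g|\le aM$. Then
\begin{equation}\label{div}
|g(x)/(x-y)|\le8aM(x)/r .
\end{equation}
This is immediate if $|x-y|\ge r/2$. Otherwise it follows from (\ref{slow}) and the maximum principle on the disc of radius $r$ about $x$. Now use $|f|\le2M$.

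(c) We may assume $|\tau|V(y)>100W(y)$. We have $|f-\tau v^{(0)}|\le \widetilde M$, where $\widetilde M=2W+|\tau|V/100$, and $\widetilde M(y)\le0.03|\tau|V(y)$. As $f(y)=0$, this gives $|v^{(0)}(y)|<V(y)$. So $y$ is within $r$ of a starting node $d_j^{(0)}$, and
\[
|(v^{(0)})'(y)|=\frac{V(y)}r\,\Big|1+\sum_{l\ne j}\frac{y-d_j^{(0)}}{y-d_l^{(0)}}\Big|\ge0.8\,\frac{V(y)}r .
\]
By Cauchy's estimate and (\ref{slow}), $|(f-\tau v^{(0)})'(y)|\le4\widetilde M(y)/r$. Therefore $|f'(y)|\ge0.68|\tau|V(y)/r\ge M(y)/(2r)$.

(d) Let $s$ be the distance between a closest pair of zeros. We may assume $s\le r$. One member $y$ of this pair is at least $s/2$ away from all roots of $u$, since otherwise two different roots would be less than $2s<\rho$ apart. By (\ref{uW}), $|u(y)|\ge sW(y)/(2r)$. Dividing $f$ by the two linear factors of the pair and using (\ref{div}) twice, we obtain
\[
|f'(y)|\le128\,sM(y)/r^2 .
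\]
If the second alternative in (c) holds, then $s\ge r/256$. If the first holds, regularity gives
\[
\frac{sW(y)}{2r}\le|u(y)|\le20ns|f'(y)|\le20\cdot128\cdot101\,\frac{ns^2W(y)}{r^2},
\]
and again $s\ge\sigma$.
\end{proof}

Next we convert the normwise error in the matrix into an error in its characteristic polynomial.

\begin{lemma}\label{L:err}
Let $v$ have type $(m,1/100)$ and $20n$-regular zeros. Then, for every $t\in T$,
\[
|v^+-p_t|\le\mu M_m,\qquad\mu=C_1n^8\eps/\rho .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:sep}(a), $\|D\|\le4n$ and $\|z\|^2=\sum_j|w_j|\le160n^3$. Thus $\|E\|\le161n^3\eps$. Fix $j$ and put $\omega=2\|E\|/s_j$. By Lemma \ref{L:sep}(d) and (H), $\omega\le1/(2n)$.

Let $|x-d_j|=s_j/2$ and $G=(xI-D)^{-1}$. By (\ref{near}), $|x-d_l|\ge\max\{s_j,s_l\}/2$ for all $l$, so
\[
\|G\|\,\|E\|\le\omega,\qquad|z^TGz|\le40n^2,\qquad\|Gz\|^2\le80n^2/s_j .
\]
The determinant formula for a rank-one update gives
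\[
\frac{v^+(x)}{v(x)}=\det(I-GE)\Big(\frac{p_t(x)}{v(x)}+(1+t)\,(Gz)^T(I-EG)^{-1}E\,Gz\Big).
\]
Here $|\det(I-GE)-1|\le(1+\omega)^n-1\le2n\omega\le1$. The first term in the bracket equals $1+(1+t)z^TGz$ and has modulus at most $41n^2$. The second has modulus at most $81n^2\omega$. Hence $|v^+-p_t|/|v|\le200n^3\omega$ on the circle.

The polynomial $v^+-p_t$ has degree less than $n$, so it equals $\sum_l\delta_lv_l$, where $\delta_l$ is the residue of $(v^+-p_t)/v$ at $d_l$. Our circle encloses only $d_j$. Therefore $|\delta_j|\le200n^3\|E\|\le Cn^6\eps$. By Lemma \ref{L:sep}(b), $\sum_l|v_l|\le160n^2M_m/\rho$, and the claim follows.
\end{proof}

\begin{lemma}\label{L:accept}
Under the assumptions of Lemma \ref{L:err}, at least $5n$ values $t\in T$ are accepted, whatever the rounding errors.
\end{lemma}

\begin{proof}
Put $r_1=\sigma/(4n)$ and $x_l=\lambda_l+r_1$. Discard the exceptional values of Lemma \ref{L:good}. Discard also every $t$ that is closer than $\eta/(3n)$ to one of the numbers $\psi_l=u(x_l)/q(x_l)$ with $q(x_l)\ne0$. At least $5n$ values remain. Fix one of them and write $p=p_t$. Then
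\begin{equation}\label{test}
|p(x_l)|\ge|u(x_l)|/(4n),\qquad l=1,\dots,n.
\end{equation}
Indeed, this is trivial if $q(x_l)=0$, and otherwise $|p(x_l)/u(x_l)|=|\psi_l-t|/|\psi_l|\ge1/(1+3n)$.

The zeros $y_i$ of $p$ are $12n$-regular. By (\ref{type}) and Lemma \ref{L:sep}(d), their gaps satisfy $\hat s_i\ge\sigma$. We claim that
\begin{equation}\label{Wreg}
W(y_i)\le12n\,(r/r_1)\,\hat s_i|p'(y_i)| .
\end{equation}
If $y_i$ is at least $r_1$ away from all roots, this follows from (\ref{uW}) and regularity. Otherwise $|x_l-y_i|\le2r_1\le\hat s_i/(2n)$ for some $l$, and so
\[
|p(x_l)|\le\frac{\hat s_i}{2n}\Big(1+\frac1{2n}\Big)^n|p'(y_i)|\le\frac{\hat s_i}n|p'(y_i)| .
\]
By (\ref{slow}), (\ref{uW}) and (\ref{test}), $W(y_i)\le4(r/r_1)|u(x_l)|\le16(r/r_1)\hat s_i|p'(y_i)|$. This proves (\ref{Wreg}).

We have $r/r_1\le Cn^2$ and $r\le Cn\hat s_i$. So both alternatives of Lemma \ref{L:sep}(c), applied to $p$, give $M_{m+1}(y_i)\le Cn^3\hat s_i|p'(y_i)|$. By Lemma \ref{L:err} and (H),
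\[
|v^+(y_i)|\le\mu M_m(y_i)\le\frac\mu\eta M_{m+1}(y_i)\le\tfrac12\theta\hat s_i|p'(y_i)| .
\]
By parts (c) and (b) of Lemma \ref{L:pert}, the new nodes are $13n$-regular.
\end{proof}

We measure the sensitivity of the roots to adding a multiple of $v^{(0)}$ to $u$ by
\[
\chi=\max_i\ \max_{|x-\lambda_i|\le r}\frac{|v^{(0)}(x)|}{|u'(\lambda_i)|}.
\]
For $v^{(0)}=x^n-R^n$ we have $\chi\le3\max_i\max\{R,|\lambda_i|\}^n/|u'(\lambda_i)|$, which is a normwise condition number of the usual kind.

\begin{theorem}\label{T:dense}
Assume (D) and (H). Then Algorithm \ref{alg} completes all $k$ rounds. Each round takes at most $3n$ calls of the eigensolver, and at most $8/5$ calls on average if the values of $t$ are tried in random order. If
\begin{equation}\label{rounds}
k\ge\frac{\log(1000\,n\chi/\rho)}{\log(1/\eta)},
\end{equation}
then the final nodes can be ordered so that $|d_i-\lambda_i|\le r/4$ and $|w_i|\le r/2$. One further call, with $t=0$, returns values $\hat\lambda_i$ such that
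\[
|\hat\lambda_i-\lambda_i|\le2\eps\max_l|\lambda_l|,\qquad i=1,\dots,n.
\]
\end{theorem}

\begin{proof}
By (H), $k\mu/\eta\le1/100$. By (\ref{type}), Lemma \ref{L:err} and induction, $v^{(m)}$ has type $(m,m\mu/\eta)$ for all $m\le k$, whichever values of $t$ were accepted. So Lemma \ref{L:accept} applies in every round and gives the bounds on the number of calls.

By Jensen's formula, $\log V(\lambda_i)$ is the mean of $\log|v^{(0)}|$ on the circle $|x-\lambda_i|=r$. Hence $V(\lambda_i)\le\chi|u'(\lambda_i)|=\chi W(\lambda_i)/r$. By (\ref{rounds}), $\eta^k\le r/(100\chi)$. On the circle $|x-\lambda_i|=r/4$, (\ref{slow}) therefore gives $\eta^kV\le0.16W$, and
\[
|v^{(k)}-u|\le\eta^k(W+V)+M_k/100<W/4=|u| .
\]
By Rouch\'e's theorem, each of these circles encloses exactly one node $d_i$. It follows that
\[
|w_i|=|d_i-\lambda_i|\prod_{l\ne i}\frac{|d_i-\lambda_l|}{|d_i-d_l|}\le\frac r4\Big(1+\frac r\rho\Big)^n\le\frac r2,
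\]
so $\|z\|^2\le\rho/20$.

Since $\rho\le2\max_l|\lambda_l|$, the error in the last call satisfies $\|E\|\le1.2\,\eps\max_l|\lambda_l|\le\rho/20$. For $0\le\vartheta\le1$, the matrix $A+\vartheta E$ is thus within $\rho/10$ of $D$. The circle $|x-d_i|=\rho/3$ is at least $\rho/3$ away from every node. So it encloses exactly one eigenvalue of $A+\vartheta E$, and the resolvent integral bounds the norm of its spectral projector $P$ by $(\rho/3)/(\rho/3-\rho/10)=10/7$. The derivative of this eigenvalue with respect to $\vartheta$ is $\mathrm{tr}(PE)$. As $P$ has rank one, $|\hat\lambda_i-\lambda_i|\le\frac{10}7\|E\|\le2\eps\max_l|\lambda_l|$.
\end{proof}

\begin{remark}
Since $\chi\le3^n\rho^{1-n}$, condition (\ref{rounds}) holds with some $k=O(n\log(3/\rho))$. So the theorem applies whenever $\rho\ge Cn^{12}\eps\log(1/\eps)$. The condition number affects the number of rounds but not the final accuracy. If the roots are real, the midpoints between consecutive real parts of the final nodes interlace them, which supplies the input required in \cite{JS15}.
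\end{remark}

\subsection{Multiple roots and arbitrary accuracy}\label{sec:mult}

To remove the separation hypothesis, we replace $u$ by a polynomial whose roots are separated but close to those of $u$. An ordinary perturbation of the coefficients does not serve, because the roots may be ill-conditioned. We perturb $u$ by its own derivatives.

\begin{lemma}\label{L:reg}
Let $h>0$, and let $J$ be the power of two with $4n^2\le J<8n^2$. Let $\alpha_1,\dots,\alpha_n$ be independent and uniform on $\{1/J,2/J,\dots,1\}$, and put
\[
\tilde u=u+\sum_{j=1}^n\alpha_jU_j,\qquad U_j=\frac{h^j}{j!}\,\frac{d^ju}{dx^j}.
\]
Every root of $\tilde u$ is within $2nh$ of a root of $u$, and the two lists of roots can be matched within $4n^2h$. With probability at least $1/2$, the roots of $\tilde u$ are at least $h/(64n^4)$ apart.
\end{lemma}

\begin{proof}
At distance at least $2nh$ from all $\lambda_i$ we have $|U_j|\le\binom nj(2n)^{-j}|u|$, and so $|\tilde u-u|<|u|$. The counting principle, applied to the union of the discs of radius $2nh$ about the $\lambda_i$, gives the first two claims.

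For each $j$, condition on the other $\alpha_l$ and apply Lemma \ref{L:koebe} with $f=\tilde u-\alpha_jU_j$, $g=-U_j$, $t=\alpha_j$ and $\delta=1/(2J)$. Its hypothesis fails with probability at most $(2n-2)/J$. So with probability at least $1/2$ it holds for all $j$.

In that event, let $y$ be a root of $\tilde u$, and choose $j\ge1$ that maximizes $|U_j(y)|$. The maximum is positive, because $U_n=h^n$. With $U_0=u$, we have $hU_{l-1}'=lU_l$, and therefore $h|\tilde u'(y)|\le n^2|U_j(y)|$. By Lemma \ref{L:koebe}(a), $y$ is simple and its gap is at least $\delta h/(4n^2)\ge h/(64n^4)$.
\end{proof}

\begin{theorem}\label{T:univ}
Assume model (D) with $\eps\le(2n)^{-C_2}$, where $C_2$ is sufficiently large. Let $u$ be any monic polynomial of degree $n$, scaled so that its roots lie in the closed unit disc. There are randomized procedures, whose output is always correct, that compute all roots with multiplicities
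\begin{itemize}
\item[(a)] to within $Cn^{19}\eps\log(1/\eps)$, using an expected $O(n\log(1/\eps))$ calls of the eigensolver;
\item[(b)] to within $2^{-b}$, for any $b\geq1$, using an expected $O\big(n^2(1+b/\log(1/\eps))\big)$ calls.
\end{itemize}
They consist of runs of Algorithm \ref{alg}. Extended precision is used only to evaluate polynomials at the nodes, and in non-iterative steps before and after each run.
\end{theorem}

\begin{proof}
\emph{A certified run.} Let $h\le1/(4n^2)$ and $\rho=h/(64n^4)$. Form $\tilde u$ as in Lemma \ref{L:reg}. Apply Algorithm \ref{alg} to it, starting from the $n$th roots of unity, with
\[
k=\lceil C_3\,n\log(1/h)/\log(1/\eta)\rceil .
\]
Abandon the run if it exhausts $T$ in some round or needs more than $4k$ calls. Call it \emph{certified} if it ends with computed weights of modulus at most $h$.

In a certified run the true weights are at most $2h$. By (\ref{lagrange}), $|\tilde u-v|<|v|$ at distance greater than $2nh$ from the nodes. By the counting principle and Lemma \ref{L:reg}, the nodes match the roots of $u$ within $8n^2h$. This conclusion needs no assumption on $u$.

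Suppose now that all $|\lambda_i|\le1/(2n)$ and that
\begin{equation}\label{heta}
64C_0\,n^{12}(n^4+k)\,\eps/h\le\eta\le1/100 .
\end{equation}
The roots of $\tilde u$ lie in $|x|\le1/n$, so the starting nodes are regular by Remark \ref{R:start}. With probability at least $1/2$ these roots are $\rho$ apart. Then (H) holds and $\chi\le2\rho^{1-n}$, so (\ref{rounds}) holds for a suitable $C_3$. By Theorem \ref{T:dense} and Markov's inequality, the run is certified with probability at least $\frac12\cdot\frac35$.

\emph{Part (a).} Scale the roots by $1/(2n)$. Take $\eta=1/100$ and $h=Cn^{16}\eps\log(1/\eps)$. Then $k=O(n\log(1/\eps))$, and (\ref{heta}) holds for large $C$. Repeat until a run is certified, and scale back.

\emph{Part (b).} Take $h=\eps^{1/2}$ and $\eta=\eps^{1/4}$. Then $k=O(n)$, and (\ref{heta}) holds for large $C_2$. Suppose that we have points $x_i$ with $|x_i-\lambda_i|\le H$. Initially $x_i=0$ and $H=1$. We show how to replace $H$ by $\eps^{1/4}H$ by shifting and inverting.

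Let $\Omega$ be a component of the union of the open discs $|x-x_i|<2H$, and let $x_l\in\Omega$. Choose $c$ at random among the points $x_l+2Hj$, $j=1,\dots,2n$. With probability at least $1/2$, it is at least $H$ away from all roots. Put $a=H/(2n)$. If $u(c)\ne0$, the monic polynomial $\xi^nu(c+a/\xi)/u(c)$ has the roots $\xi_i=a/(\lambda_i-c)$, and in the favourable case $|\xi_i|\le1/(2n)$. Perform a run on this polynomial, and repeat with fresh random choices until a run is certified. The expected cost is $O(n)$ calls. We obtain values with $|\hat\xi_i-\xi_i|\le8n^2\eps^{1/2}$, and we put $\hat x_i=c+a/\hat\xi_i$, allowing the value $\infty$.

Every $x\in\Omega$ satisfies $|x-c|\le8nH$, that is, $|a/(x-c)|\ge1/(16n^2)$. So if $\lambda_i$ or $\hat x_i$ lies in $\Omega$, then both $|\xi_i|$ and $|\hat\xi_i|$ are at least $1/(32n^2)$, and
\[
|\hat x_i-\lambda_i|\le a\,(32n^2)^2\,8n^2\eps^{1/2}\le\eps^{1/4}H .
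\]
The open disc of radius $H$ about any root lies in a single component. Therefore $\hat x_i\in\Omega$ if and only if $\lambda_i\in\Omega$. We keep the values that lie in $\Omega$, and do the same for each of the at most $n$ components. After $\lceil4b/\log_2(1/\eps)\rceil$ such steps we have $H\le2^{-b}$.
\end{proof}

Part (b) also gives high relative accuracy. After removing zero roots, increase $b$ by $\log_2(1/\ell)$, where $\ell$ is any positive lower bound for the $|\lambda_i|$, such as Cauchy's. Every root is then obtained to full relative accuracy.

\section{Examples}\label{sec:ex}

The three examples concern model (D). The last two describe errors that the model permits, not the behaviour of a particular eigensolver.

\begin{example}\label{E:wilk}
Consider the scaled Wilkinson polynomial $u=\prod_{j=1}^n(x-j/n^2)$, and start from the roots of unity. Here $\rho=n^{-2}$ and $\chi\le2n^{2n}$. Let $\eps\le(2n)^{-C}$ and $\eta=\sqrt\eps$. Theorem \ref{T:dense} gives every root with relative error at most $2n\eps$ after $O(1+n\log n/\log(1/\eps))$ rounds. No approximations to the roots and no interlacing points are needed.
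\end{example}

\begin{example}
The plain iteration, with $t=0$ and no test, can stall. Let all $|\lambda_i|\le1/n$ and $36n(3/4)^n\le\eps\le1$, and start from the roots of unity. For large $n$ this includes Example \ref{E:wilk} with $\eps=(2n)^{-C}$. Put
\[
f(x)=u(x)-u(\tfrac12)-u'(\tfrac12)(x-\tfrac12)+\delta .
\]
For small $\delta$, we have $|f-u|\le3n(3/4)^n$ and $|u|\ge1/4$ on the unit circle. So the weights of $f$ differ from those of $u$ by a relative amount of at most $\eps/3$. The corresponding change in $zz^T$ has norm at most $\eps\|z\|^2$. Hence the first call may return the zeros of $f$.

For small $\delta\ne0$ these new nodes are distinct and bounded. As $\delta\to0$, two of them tend to $1/2$, where $u$ does not vanish. So in the next matrix $\|z\|^2\to\infty$, while $z^Tz=\sum_jd_j-\sum_j\lambda_j$ stays bounded. Take a Schur form $-zz^T=Q(S+N)Q^*$, with $S=\mathrm{diag}(-z^Tz,0,\dots,0)$ and $N$ strictly upper triangular. For $E=Q(D-S)Q^*-D$ and small $\delta$,
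\[
A+E=Q(D+N)Q^*,\qquad\|E\|\le2\|D\|+|z^Tz|\le\eps\|z\|^2 .
\]
The eigensolver may therefore return the same nodes forever, although one of them is more than $1/4$ away from every root.
\end{example}

\begin{example}
The count (\ref{rounds}) is essentially sharp for every rule of choosing $t$, including $t=0$. In each call the error may be $E=-t'zz^T$ with $|t'|=\eps$ and $|t+t'|\ge\eps$. By Lemma \ref{L:koebe}, all but finitely many such $t'$ give distinct new nodes. After $k$ rounds,
\[
v^{(k)}-u=\tau(v^{(0)}-u),\qquad|\tau|\ge\eps^k .
\]
Suppose that the nodes now match the roots within $r$. For $|x-\lambda_i|\le r$ we then have $|v^{(k)}(x)|\le3r|u'(\lambda_i)|$ and $|u(x)|\le2r|u'(\lambda_i)|$. Hence $\chi\le7r\eps^{-k}$, which gives
\[
k\ge\frac{\log(n\chi/\rho)}{\log(1/\eps)} .
\]
This differs from (\ref{rounds}) only by the constant $1000$ and by the ratio between $\eta$ and $\eps$ required in (H).
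\end{example}

\end{document}
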